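\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={5.8in,9.4in},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\E{\ensuremath{\mathsf E}}
\newcommand\F{\ensuremath{\mathsf F}}
\newcommand\G{\ensuremath{\mathsf G}}
\newcommand\Hy{\ensuremath{\mathcal H}}
\newcommand\Lo{\ensuremath{\mathcal L}}
\newcommand\Ty{\ensuremath{\mathcal T}}
\newcommand\Cl{\mathrm{Cl}}
\newcommand\Cell{\mathrm{Cell}}
\newcommand\Next{\mathrm{Next}}
\newcommand\Acc{\mathrm{Acc}}
\newcommand\Init{\mathrm{Init}}
\newcommand\Succ{\mathrm{Succ}}
\newcommand\toI{\ensuremath{{\to}\mathrm I}}
\newcommand\orE{\ensuremath{{\lor}\mathrm E}}
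\newcommand\allI{\ensuremath{\forall\mathrm I}}
\newcommand\exE{\ensuremath{\exists\mathrm E}}
\newcommand\ph[1]{\smallskip\noindent\texttt{#1}}
\newcommand\qef{\hfill$\triangleleft$}

\title{How far can Flatting be relaxed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantified primal logic, QPL, is obtained from intuitionistic natural deduction by Flatting, which permits only trivial subproofs.
QPL entailment takes exponential time, and polynomial time if the number of quantifiers is bounded.
We permit subproofs nested to depth $d$ and find where these bounds break down.

At depth one both bounds survive, even if universal introduction is restored in full.
At depth two both fail, as they do in every stronger sublogic of classical logic: entailment is hard for doubly exponential time, and hard for exponential time with a fixed number of quantifiers.
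These lower bounds need subproofs only for existential elimination, and in that case they are tight.
Depth two, with all the rules, still has a decidable extension within classical logic.
Depth three has none.
\end{abstract}

\noindent
\texttt{Keywords}: primal logic, natural deduction, nesting depth, lower bounds

\section{Introduction}

Primal logic is a weak but very efficient sublogic of intuitionistic logic, introduced by Gurevich and Neeman for access control \cite{GN}.
Gurevich and Blass \cite{GB} explained where its rules come from.
Four rules of natural deduction, \toI, \orE, \allI, and \exE, refer to subproofs.
\emph{Flatting} insists that these subproofs be trivial, and the result is quantified primal logic, QPL.

Three upper bounds are proved in \cite{GB}.
Entailment in QPL takes exponential time in general, polynomial time for a bounded number of quantifiers, and linear time in the propositional case.
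There is also a negative result.
Call a logic \emph{sound} if it is a sublogic of classical logic.
Every sound extension of QPL with unrestricted \exE\ is undecidable \cite[Appendix~C]{GB}; the same argument covers the first-order primal logics of Podgaits \cite{Podgaits}.
That argument nests as many subproofs as a register machine makes steps.
What happens between no nesting and unbounded nesting?

Flatting itself suggests a scale, because it can be iterated.
Let $\F_0$ be QPL, and let $\F_{d+1}$ permit the four rules with subproofs in $\F_d$.
The union of these logics is intuitionistic logic.
We also consider a weaker logic $\E_d$, where only \exE\ gets subproofs, and a stronger logic $\G_d$, where \allI\ does not count toward the depth.
Arbitrary sentences may be used as lemmas in all of them.

The first level costs little.
The exponential and polynomial bounds hold for $\F_1$ and even for $\G_1$ (Theorem~\ref{t:one}).
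So one can add to QPL the full rule \allI\ and one layer of hypothetical reasoning of all three kinds.
The propositional fragment of $\F_1$ is decidable in quadratic time.
For multiple queries, a smaller exponent would beat exhaustive search for circuit satisfiability by an exponential factor (Proposition~\ref{p:quad}).

The second level is expensive.
Every sound extension of $\E_2$ is 2EXPTime hard, and EXPTime hard with a fixed number of quantifiers (Theorem~\ref{t:two}).
So neither the exponential nor the polynomial bound survives, and no complexity assumption is involved.
Both lower bounds are attained by $\E_2$ (Theorem~\ref{t:etwo}).
The logic $\F_2$ has a decidable sound extension (Theorem~\ref{t:ext}), though we do not know whether $\F_2$ itself is decidable.
The logic $\G_2$ is all of intuitionistic logic (Proposition~\ref{p:collapse}).

At the third level decidability is lost.
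Every sound extension of $\E_3$ is undecidable, already for one hypothesis with four quantifiers (Theorem~\ref{t:three}).
Thus, for extensions of QPL, the unbounded nesting of \cite[Appendix~C]{GB} can be reduced to three but not to two.
For the logics $\E_d$, and any sufficiently large bound on the number of quantifiers, the picture is as follows.

\begin{center}
\begin{tabular}{c|l|l}
$d$ & in general & bounded number of quantifiers\\ \hline
$0,1$ & EXPTime complete & PTime complete\\
$2$ & 2EXPTime complete & EXPTime complete\\
$\ge3$ & undecidable & undecidable
\end{tabular}
\end{center}

Lemmas are the reason that shallow derivations can do so much.
All that is known about a few witnesses can be packed into one existential sentence.
The subproofs can then be closed and reopened in a different order.
With two witnesses at a time, a derivation walks through a tree.
With three, it runs two counters.

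The idea of bounding the depth of reasoning is not ours.
Hintikka \cite{Hintikka} counted the individuals considered together.
The nesting of assumptions is used as a measure by Crawford and Kuipers \cite{CK} and in the depth-bounded approximations of classical logic \cite{DAgostino}, which have been extended to first order \cite{DLM}.
A different restriction of natural deduction forbids importing side assumptions into subproofs; Aguilera and Byd\v zovsk\'y showed that it gives a decidable first-order logic, see \cite[\S5]{Holliday}.
Classical three-variable calculi are known to be undecidable \cite{TG}, but they have full Boolean reasoning and generalization, which $\E_3$ lacks.
Borrowed techniques are credited where they are used.

The paper is arranged as follows.
After the preliminaries, \S\ref{s:levels} defines the logics, and \S\ref{s:local} proves a locality theorem for depth one.
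Propositional fragments are treated in \S\ref{s:prop}.
The packing of witnesses is developed in \S\ref{s:inh}.
It is used for upper bounds in \S\ref{s:upper} and for lower bounds in \S\ref{s:lower}.

\section{Preliminaries}

\ph{Sentences.}
As in \cite{GB}, the language has relation symbols, infinitely many constants, and $\top,\bot,\land,\lor,\to,\forall,\exists$.
It has neither equality nor function symbols of positive arity.
We work with sentences; free variables of an input are read as constants.

Let $C$ be a nonempty set of constants.
A \emph{$C$-sentence} has all its constants in $C$.
The \emph{components} of $A\land B$, $A\lor B$, and $A\to B$ are $A$ and $B$.
The components of $\forall xA(x)$ and $\exists xA(x)$, over $C$, are the sentences $A(c)$ with $c\in C$.
A sentence is \emph{trivial} if it has the form $A\lor A$, or the form $\forall xA$ or $\exists xA$ with $x$ not free in $A$.
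Its only component is then $A$.

\ph{Logics.}
A \emph{logic} is a reflexive, monotone, transitive, and finitary entailment relation between sets of sentences and sentences.
An \emph{extension} of a logic is a logic that includes it.
The \emph{entailment problem} asks whether a finite set \Hy\ of hypotheses entails a query $Q$.
The \emph{multi-entailment problem} asks this for each query in a given list.
When we call a logic decidable or hard, we mean its entailment problem.
Hardness refers to polynomial-time reductions, and to logarithmic-space reductions in the case of PTime.

\ph{QPL.}
The axioms are $\top$ and $A\to A$.
The introduction rules are
\[
\frac{A\quad B}{A\land B}\qquad \frac{A}{A\lor B}\qquad \frac{B}{A\lor B}\qquad
\frac{B}{A\to B}\qquad \frac{A}{\forall xA}\qquad \frac{A(c)}{\exists xA(x)}
\]
and the elimination rules are
\[
\frac{A\land B}{A}\qquad \frac{A\land B}{B}\qquad \frac{A\lor A}{A}\qquad
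\frac{A\quad A\to B}{B}\qquad \frac{\bot}{A}\qquad
\frac{\forall xA(x)}{A(c)}\qquad \frac{\exists xA}{A}
\]
where the quantifications written $\forall xA$ and $\exists xA$ are trivial.
The \emph{major} premise of an elimination rule is the one whose main symbol is eliminated.
We write $\vdash_0$ for entailment in QPL.

\section{Iterated Flatting}\label{s:levels}

The four rules with subproofs correspond to the following \emph{metarules}.
Here $\Gamma$ is a finite set of sentences, and the \emph{eigenconstant} $c$ does not occur in the lower sequent.
\begin{align*}
\toI\quad&\frac{\Gamma,A\implies B}{\Gamma\implies A\to B}
&\orE\quad&\frac{\Gamma,A\implies X\qquad \Gamma,B\implies X}{\Gamma,A\lor B\implies X}\\[8pt]
\allI\quad&\frac{\Gamma\implies A(c)}{\Gamma\implies\forall xA(x)}
&\exE\quad&\frac{\Gamma,A(c)\implies X}{\Gamma,\exists xA(x)\implies X}
\end{align*}
Flatting requires the upper sequents to hold in the least logic, where a set entails only its members.
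We put other logics in that role.

\begin{definition}
$\F_0$ is QPL.
$\F_{d+1}$ is the least extension of $\F_d$ that contains the lower sequent of every metarule instance whose upper sequents hold in $\F_d$.
The logics $\E_d$ are defined in the same way, using only the metarule \exE.

$\G_0$ is the least extension of QPL closed under \allI.
$\G_{d+1}$ is the least extension of $\G_d$ that is closed under \allI\ and contains the lower sequent of every metarule instance whose upper sequents hold in $\G_d$. \qef
\end{definition}

Clearly $\E_d\subseteq\F_d\subseteq\G_d$, and all these are sublogics of intuitionistic logic.
Already in $\F_1$, the sentences $A\to B$ and $B\to X$ entail $A\to X$, which fails in QPL \cite[\S7]{GB}.
Also $\exists xA(x)$ and $\forall x(A(x)\to B(x))$ entail $\exists xB(x)$ there.

A \emph{step} of $\F_d$ is an instance of a QPL axiom or rule or, if $d>0$, the lower sequent of a metarule instance whose upper sequents hold in $\F_{d-1}$.
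Steps of $\E_d$ are defined similarly.
In these logics, $\Gamma$ entails $X$ if and only if $X$ can be reached from $\Gamma$ by finitely many steps.

\begin{lemma}[Substitution]\label{l:sub}\mbox{}
\begin{enumerate}
\item Let $\theta$ map constants to constants.
If $\Gamma$ entails $X$ in $\E_d$, $\F_d$, or $\G_d$, then $\Gamma\theta$ entails $X\theta$ in the same logic.
\item If a set of $C$-sentences entails a $C$-sentence in $\E_d$ or $\F_d$, then it does so by steps that consist of $C$-sentences.
\end{enumerate}
\end{lemma}

\begin{proof}
Use induction on the generation of the logics, for all $\theta$ at once.
Instances of QPL axioms and rules go to instances.
In the case of a metarule with an eigenconstant, first redefine $\theta$ there to be a fresh constant; this does not affect the lower sequent.
That proves (1) and shows that steps go to steps.
For (2), let $\theta$ be a retraction of all constants onto $C$.
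\end{proof}

In particular, the eigenconstant of an upper sequent may be replaced by any constant.
We use this tacitly.

\section{Locality at depth one}\label{s:local}

\subsection{Local sentences}

Fix an instance of the entailment or multi-entailment problem, with hypotheses \Hy.
Let $S$ consist of the hypotheses, the queries, $\top$, and $\bot$.
Let $n$ be the length of $S$ and $k$ its quantifier depth.
Let $P$ be the set of its constants, with one constant added if there are none.

For finite $C\supseteq P$, let $\Cl(C)$ be the closure of $S$ under taking components over $C$.
Its members are called \emph{local}.
A local sentence is obtained from a literal subformula of $S$ by substituting members of $C$ for its at most $k$ free variables.
Hence $|\Cl(C)|\le n|C|^k$, and a local sentence has at most $k$ constants outside $P$.

A subset of $\Cl(C)$ is \emph{closed} if it is closed under those instances of QPL axioms and rules that consist of local sentences.

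\begin{lemma}\label{l:ext}
Let $T$ be a set of $C$-sentences such that $T\cap\Cl(C)$ is closed and $\bot\notin T$.
Suppose that, among $C$-sentences, $T$ is closed under the axioms and introduction rules with nonlocal conclusion and under the elimination rules with nonlocal major premise.
Then $T$ contains every $C$-sentence $X$ with $T\vdash_0X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:sub}, it suffices to consider one step consisting of $C$-sentences.
The rule for $\bot$ does not apply.
In any other rule, if the conclusion of an introduction or the major premise of an elimination is local, then all sentences of the step are local.
\end{proof}

\subsection{A local calculus}

We treat $\F_1$ and $\G_1$ together.
For $\F_1$, let $C$ be $P$ with one new constant, and call the $P$-sentences \emph{outer}.
For $\G_1$, let $C$ be $P$ with $2k+1$ new constants, and call all $C$-sentences outer.
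In both cases, for any two outer local sentences, some constant in $C-P$ occurs in neither.

Let $(W_A)_{A\in\Cl(C)}$ be the least family of closed sets such that $A\in W_A$ and $\Hy\subseteq W_\top\subseteq W_A$ for all $A$, and such that the conditions below hold.
In them, the sentences $A\to B$, $A\lor B$, $\exists xA(x)$, $\forall xA(x)$, and $X$ are outer and local, and $c\in C-P$.
\begin{enumerate}[(L1)]
\item If $B\in W_A$, then $A\to B\in W_\top$.
\item If $A\lor B\in W_\top$ and $X\in W_A\cap W_B$, then $X\in W_\top$.
\item If $\exists xA(x)\in W_\top$, $X\in W_{A(c)}$, and $c$ occurs in neither $\exists xA(x)$ nor $X$, then $X\in W_\top$.
\item If $A(c)\in W_B$ and $c$ occurs in neither $\forall xA(x)$ nor $B$, then $\forall xA(x)\in W_B$.
For $\F_1$ this is required only when $B=\top$.
\end{enumerate}
Intuitively, $W_A$ is what is known inside a subproof with assumption $A$.

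\begin{lemma}\label{l:locsound}
If a query $Q$ is in $W_\top$, then \Hy\ entails $Q$ in the logic at hand.
\end{lemma}

\begin{proof}
For $\F_1$, let $T$ be the set of $P$-sentences entailed by \Hy.
By induction on the generation of the family, $X\in W_A$ implies $T,A\vdash_0X$.
Indeed, each of (L1)--(L4) produces a member of $T$ by the corresponding metarule, since the new constant does not occur in $T$.

For $\G_1$, we check instead that $X\in W_A$ implies that \Hy\ entails $A\to X$.
The initial members and the inclusions are handled by QPL.
If a QPL rule leads from sentences $X_i$ to $X$, then \toI\ leads from the sentences $A\to X_i$ to $A\to X$.
Condition (L1) is immediate, and (L2) uses \orE.
In (L3), \allI\ gives $\forall x(A(x)\to X)$, and then \exE\ gives $X$.
In (L4), \allI\ gives $\forall x(B\to A(x))$.
This sentence and $B$ entail $\forall xA(x)$ in $\G_0$, so \toI\ applies.
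\end{proof}

\begin{theorem}[Locality]\label{t:local}
In $\F_1$, as well as in $\G_1$, \Hy\ entails a query $Q$ if and only if $Q\in W_\top$.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{l:locsound}.
For the other, suppose that $Q\notin W_\top$.
A \emph{world} is a set $W_A$ that does not contain $\bot$.
So $W_\top$ is a world, and any $W_A$ that is not a world equals $\Cl(C)$.
As in Beth's semantics, we use \emph{covers}. These are the following sets of worlds:
\begin{itemize}
\item the set of all worlds;
\item for each outer disjunction or existential sentence in $W_\top$, the set of worlds that contain one of its components.
\end{itemize}

We define when a world $w$ \emph{forces} a $C$-sentence $X$, by induction on the number of logical symbols.
A sentence forced by all worlds is \emph{valid}.
A local $X$ is forced by $w$ if and only if $X\in w$; so it is valid if and only if $X\in W_\top$.
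A nonlocal $X$ is forced by $w$ exactly in these cases:
\begin{itemize}
\item $X$ is a conjunction or is trivial, and $w$ forces all its components.
\item $X$ is $A\to B$, and either $w$ forces $B$, or every world that forces $A$ forces $B$.
\item $X$ is a nontrivial disjunction or existential sentence, and either $w$ forces a component, or there is a cover in which every world forces a component.
\item $X$ is a nontrivial universal sentence, and all its components are valid (for $\F_1$) or forced by $w$ (for $\G_1$).
\end{itemize}

\ph{Claim 1.}
Among $C$-sentences, the set forced by a world is closed under entailment in $\F_0$, respectively $\G_0$.

For QPL this follows from Lemma~\ref{l:ext} by inspection of the four clauses.
In the case of $\G_1$, a world that forces all components of a universal sentence forces the sentence, by definition if it is nonlocal and by (L4) if it is local.
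Now use induction on the generation of $\G_0$ to show: if $\Gamma$ entails $X$ and $\theta$ maps all constants into $C$, then every world that forces $\Gamma\theta$ forces $X\theta$.
In the case of \allI, let the value of $\theta$ at the eigenconstant range over $C$.

\ph{Claim 2.}
An outer sentence $X$ that is forced throughout a cover is valid.

Let $X$ be local.
If the cover comes from $A\lor B$, then each of $W_A,W_B$ is in the cover or equals $\Cl(C)$.
So both contain $X$, and (L2) applies.
If the cover comes from $\exists xA(x)$, choose $c$ as in (L3) and argue in the same way with $W_{A(c)}$.
Taking $X=\bot$, we see that covers are nonempty.

For nonlocal $X$, use induction.
$X$ is not atomic, since some world forces it.
For conjunctions, trivial sentences, and, in the case of $\G_1$, universal sentences, apply the induction hypothesis to the components.
In the case of $\F_1$, the clause for universal sentences does not depend on the world.
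If $X$ is $A\to B$, then either the second alternative of its clause holds, or $B$ is forced throughout the cover and so is valid.
Either way $X$ is valid.
Finally, let $X$ be a nontrivial disjunction or existential sentence.
If the first alternative holds throughout the cover, then the second holds.
So the second holds in any case, and $X$ is valid.

\ph{Claim 3.}
Consider an instance of \toI, \orE, or \exE\ whose upper sequents hold in $\F_0$, respectively $\G_0$, and whose lower sequent consists of outer sentences.
If the hypotheses of the lower sequent are valid, then so is its conclusion.

In the case of \toI, every world that forces $A$ forces $B$, by Claim~1.
This suffices if $A\to B$ is nonlocal.
Otherwise it gives $B\in W_A$, and (L1) applies.

In the other two cases, let $Y$ be the valid disjunction or existential sentence being eliminated.
There is a cover in which every world forces a component of $Y$.
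For local $Y$, take the cover that comes from $Y$.
For nonlocal $Y$, take the cover given by the second alternative or, failing that, the set of all worlds.
By Claim~1, the conclusion is forced throughout this cover.
By Claim~2, it is valid.

\smallskip
It remains to consider \allI.
For a step of $\F_1$ by \allI\ from valid $P$-sentences, Claim~1 shows that all components of the conclusion are valid.
So the conclusion is valid, by definition or by (L4).
Thus all steps of $\F_1$ between $P$-sentences preserve validity.

For $\G_1$, use induction on the generation of the logic to show: if $\Gamma$ entails $X$ and $\theta$ maps all constants into $C$, then validity of $\Gamma\theta$ implies validity of $X\theta$.
The case of \allI\ is as in Claim~1, and the other cases are covered by Claims~1 and~3.

Since \Hy\ is valid and $Q$ is not, \Hy\ does not entail $Q$.
\end{proof}

The proof for $\F_1$ also works for $\E_1$.
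Omit (L1), (L2), (L4), and the covers that come from disjunctions; they serve only for the other three metarules.

\begin{theorem}\label{t:one}
The entailment problems for $\E_1$, $\F_1$, and $\G_1$ are solvable in time $n^{O(k+1)}$.
They are EXPTime complete, and they are PTime complete if the quantifier depth, or the number of quantifiers, is bounded.
\end{theorem}

\begin{proof}
We have $|C|=O(n)$.
The family $(W_A)$ is a least fixed point involving $|\Cl(C)|^2$ statements $X\in W_A$, and it is computed by iteration.
The hardness claims hold for every sound logic with the QPL elimination rules for $\to$ and $\forall$ \cite[\S9]{GB}.
\end{proof}

\section{Propositional fragments}\label{s:prop}

Adding just transitivity of implication to primal logic leads to a quadratic-time algorithm \cite{CG}.
The same bound holds for the whole propositional fragment of $\F_1$.
The second claim below is an instance of the split-and-list method \cite{Williams}.

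\begin{proposition}\label{p:quad}\mbox{}
\begin{enumerate}
\item Propositional multi-entailment in $\F_1$ is solvable in time $O(n^2)$ on a random access machine.
\item Suppose that propositional multi-entailment in some sound extension of $\F_1$ is solvable in time $O(n^{2-\varepsilon})$, where $0<\varepsilon\le1$.
Then satisfiability of arbitrary Boolean circuits with $m$ inputs and size $s\ge m$ is decidable in time $2^{(1-\varepsilon/2)m}s^{O(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) There are at most $n$ local sentences.
The definition of $(W_A)$ consists of $O(n^2)$ Horn clauses of bounded length in the statements $X\in W_A$.
Their least model is found in time linear in their number \cite{DG}.

(2) We may assume that the circuit has binary $\land$ and $\lor$ gates over literals.
Split the inputs into two halves, and introduce a propositional variable for each literal of the first half.
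For each assignment $\alpha$ to the first half, take a variable $a_\alpha$ and the hypotheses $a_\alpha\to\ell$ for the literals $\ell$ true under $\alpha$.

For each assignment $\beta$ to the second half, take a copy of the circuit with new variables for the gates and with the literals of the second half replaced by $\top$ or $\bot$.
A gate $w=u\land v$ contributes the hypothesis $(u\land v)\to w$.
A gate $w=u\lor v$ contributes $u\to w$ and $v\to w$.
The output $o$ contributes $o\to g$, where $g$ is common to all copies.

The queries are the sentences $a_\alpha\to g$.
If some $(\alpha,\beta)$ satisfies the circuit, then the hypotheses and $a_\alpha$ entail $g$ in QPL, so the query follows in $\F_1$.
Otherwise, make $a_\alpha$ true, make $g$ and the other variables $a_{\alpha'}$ false, and evaluate the literals and gates under $\alpha$.
This is a classical countermodel.
The instance has length $2^{m/2}s^{O(1)}$.
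\end{proof}

At depth two, lemmas remove the bound on propositional nesting.
The argument is the familiar translation of sequents into implications.

\begin{proposition}\label{p:collapse}
The propositional fragment of $\F_2$ is intuitionistic propositional logic, and $\G_2$ is intuitionistic logic.
\end{proposition}

\begin{proof}
For finite $\Gamma$, let $\gamma$ be its conjunction.
By induction on an intuitionistic derivation of $X$ from $\Gamma$, we show that $\gamma\to X$ is entailed by the empty set.
In $\F_1$, every QPL entailment $A\vdash_0B$ gives $A\to B$, implication is transitive, and $A\to B$, $A\to B'$ entail $A\to(B\land B')$.
This takes care of the structural rules and the rules without subproofs.
For the four metarules, use these entailments of $\F_2$:
\begin{align*}
(\gamma\land A)\to B\ &\vdash\ \gamma\to(A\to B),\\
(\gamma\land A)\to X,\ (\gamma\land B)\to X\ &\vdash\ (\gamma\land(A\lor B))\to X,\\
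\forall x(\gamma\to A(x))\ &\vdash\ \gamma\to\forall xA(x),\\
\forall x((\gamma\land A(x))\to X)\ &\vdash\ (\gamma\land\exists xA(x))\to X.
\end{align*}
Each is obtained by applying the metarule in question and then \toI.
The last two are needed only for $\G_2$, where their hypotheses come from the induction hypothesis by \allI.
\end{proof}

\section{Inhabited sets}\label{s:inh}

Fix \Hy, $P$, and $d\ge1$.
Let $T$ be the set of $P$-sentences entailed by \Hy\ in $\E_d$.
Choose constants $p_1,\dots,p_d$ outside $P$ and call them \emph{pebbles}.
In this section, all constants are pebbles or members of $P$, and sets of sentences other than $T$ are finite.

\begin{definition}
Let $\varphi(p_1,\dots,p_d)$ be a conjunction of the members of a set $\Phi$, or $\top$ if $\Phi$ is empty.
Replace the pebbles throughout by distinct new variables $x_1,\dots,x_d$.
The sentence $\exists x_1\dots\exists x_d\,\varphi(x_1,\dots,x_d)$ is a \emph{package} of $\Phi$.
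The set $\Phi$ is \emph{inhabited} if $T$ contains a package of it. \qef
\end{definition}

\begin{lemma}[Pebble lemma]\label{l:peb}\mbox{}
\begin{enumerate}[(a)]
\item The empty set is inhabited. A $P$-sentence $X$ is in $T$ if and only if $\{X\}$ is inhabited.
\item Let $\theta$ fix $P$ and send each pebble to a pebble or a member of $P$.
If $\Phi$ is inhabited and $T\cup\Phi\vdash_0X\theta$ for all $X\in\Psi$, then $\Psi$ is inhabited.
\item If $\Phi$ is inhabited, $\exists yB(y)\in\Phi$, and the pebble $r$ does not occur in $\Phi$, then $\Phi\cup\{B(r)\}$ is inhabited.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The quantifications in these packages are trivial, so QPL introduces and eliminates them.

(b) Let $\exists\bar x\varphi(\bar x)\in T$ be a package of $\Phi$, and let $Y$ be a package of $\Psi$.
By the conjunction rules and $\exists$-introduction, $\Gamma,\varphi(\bar p)\vdash_0Y$ for some finite $\Gamma\subseteq T$.
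No pebble occurs in $\Gamma$ or $Y$.
Apply \exE\ to $p_d,\dots,p_1$ in turn.
Then $\Gamma,\exists\bar x\varphi(\bar x)$ entail $Y$ in $\E_d$.

(c) By (b), we may permute the pebbles so that $r=p_d$.
Let $\varphi$ be as above, and let $Y$ be a package of $\Phi\cup\{B(r)\}$.
We have $\varphi(\bar p),B(r)\vdash_0Y$.
By \exE, and since $\exists yB(y)$ is a conjunct of $\varphi(\bar p)$, the sentence $\varphi(\bar p)$ entails $Y$ in $\E_1$.
So does $\exists x_d\varphi(p_1,\dots,p_{d-1},x_d)$, because this quantification is trivial.
Now apply \exE\ to the other $d-1$ pebbles.
\end{proof}

For the rest of the section, let $d=2$ and call the pebbles $p,q$.
A star denotes interchanging $p$ and $q$.
A sentence or set is \emph{$q$-free} if $q$ does not occur in it.

\begin{definition}
A set $U$ \emph{yields} a sentence $X$ if $\Phi\cup\{X\}$ is inhabited for every inhabited $\Phi\supseteq U$.
A \emph{supplement} of a $q$-free set $U$ is a set $\{B(q)\}$ where $\exists yB(y)\in U$, or a set $W^*$ where $W$ is $q$-free and inhabited. \qef
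\end{definition}

Yielding is monotone and transitive.
By Lemma~\ref{l:peb}(b), it is invariant under the star, and $U$ yields $X$ whenever $T\cup U\vdash_0X$.
The next lemma says that the pebble $q$ can be borrowed even when it is in use.

\begin{lemma}[Borrowing lemma]\label{l:bor}
Let $V$ be a supplement of a $q$-free set $U$.
\begin{enumerate}
\item If $U$ is inhabited, then so is $U\cup V$.
\item If $X$ is $q$-free and $U\cup V$ yields $X$, then $U$ yields $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Letters refer to Lemma~\ref{l:peb}.

(1) For $V=\{B(q)\}$, use (c).
For $V=W^*$, let $\psi(p)$ be a conjunction of $W$ and $y$ a new variable.
By (b) and (a), $\exists y\psi(y)\in T$.
Add this sentence to $U$ by (b), add $\psi(q)$ by (c), and use (b) again.

(2) Let $\Phi\supseteq U$ be inhabited, with conjunction $\varphi(p,q)$.
Put $Y=\exists y\varphi(p,y)$, where $y$ is new.
The set $U\cup\{Y\}$ is $q$-free and, by (b), inhabited.
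By (1), $U\cup\{Y\}\cup V$ is inhabited, so it stays inhabited when $X$ is added.
By (b), $\{X,Y\}$ is inhabited.
This set is $q$-free, so (c) allows us to add $\varphi(p,q)$.
By (b), $\Phi\cup\{X\}$ is inhabited.
\end{proof}

\section{Depth two: upper bounds}\label{s:upper}

In this section $C=P\cup\{p,q\}$.
Note that $\Cl(C)$ is closed under all substitutions of pebbles for pebbles.

\subsection{Existential elimination}

The algorithm below saturates sets of local sentences, in the manner of procedures for Horn description logics \cite{Kazakov}.
The point is that it matches $\E_2$ exactly.

\begin{theorem}\label{t:etwo}
The entailment problem for $\E_2$ is solvable in time $2^{n^{O(k+1)}}$.
So it is in 2EXPTime, and it is in EXPTime if the quantifier depth is bounded.
\end{theorem}

\begin{proof}
For $U\subseteq\Cl(C)$ and $X\in\Cl(C)$, we generate statements ``$U$ is \emph{marked}'' and ``$X\in\overline U$'' by the following rules.
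Supplements are now understood with ``marked'' in place of ``inhabited''.
\begin{enumerate}[(R1)]
\item $\overline U$ is closed and includes $\Hy\cup U$. If $U\subseteq\overline V$, then $\overline U\subseteq\overline V$.
\item Both kinds of statements are preserved by the star.
\item $\emptyset$ is marked. If $U$ is marked, then so is every subset of $\overline U$.
\item Let $V$ be a supplement of a $q$-free $U$.
If $U$ is marked, then so is $U\cup V$.
Every $q$-free member of $\overline{U\cup V}$ is in $\overline U$.
\end{enumerate}
These are $2^{O(|\Cl(C)|)}$ Horn conditions, so their least solution can be computed in the required time.
We claim that \Hy\ entails $Q$ in $\E_2$ if and only if $Q\in\overline\emptyset$.

By induction and \S\ref{s:inh}, marked sets are inhabited and $U$ yields every member of $\overline U$.
So if $Q\in\overline\emptyset$, then $\{Q\}$ is inhabited, and \Hy\ entails $Q$.

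Suppose now that $Q\notin\overline\emptyset$.
Let $\Ty=\{\overline U: U\text{ is marked}\}$.
This family is closed under the star, and each $U\in\Ty$ is marked and equals $\overline U$.
For a set $Z$ of pebbles, let $U|Z$ consist of the members of $U$ with no pebbles outside $Z$.
Sets $U,U'$ \emph{agree on} $Z$ if $U|Z=U'|Z$.
We have two facts.
\begin{enumerate}[(i)]
\item If $U\in\Ty$ and $V$ is a supplement of $U|p$, then $\overline{U|p\cup V}$ is in \Ty\ and agrees with $U$ on $p$.
\item For $U,W\in\Ty$, some member of \Ty\ agrees with $U$ on $p$ and with $W$ on $q$.
\end{enumerate}
Fact (i) follows from (R1), (R3), and (R4).
For (ii), note that $W|q$ is a supplement of $U|p$, take $\overline{U|p\cup W|q}$, and use (i) and its mirror image.
By (ii), all members of \Ty\ agree on $\emptyset$.
So none contains $Q$, and hence none contains $\bot$.

Define $U\Vdash X$ for $U\in\Ty$ and $C$-sentences $X$, by induction on the number of logical symbols.
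\begin{itemize}
\item For local $X$, it means $X\in U$.
\item For nonlocal $X=\exists xA(x)$, it means that $U'\Vdash A(c)$ for some $c\in C$ and some $U'\in\Ty$ that agrees with $U$ on the pebbles occurring in $X$.
\item For any other nonlocal $X$, it means that $X$ is an axiom or follows by one QPL introduction rule from sentences forced by $U$.
\end{itemize}
By induction, we have
\begin{enumerate}[(i),start=3]
\item $U\Vdash X$ if and only if $U^*\Vdash X^*$. Members of \Ty\ that agree on the pebbles of $X$ either both force $X$ or both do not.
\end{enumerate}

Lemma~\ref{l:ext} applies to the set of sentences forced by $U$.
The condition on axioms and introductions is clear.
A forced nonlocal major premise that is not existential was obtained by an introduction or is $A\to A$.
The elimination then returns a premise of that introduction, or its own minor premise.
Trivial existential sentences are handled by (iii).
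So forcing is preserved by $\vdash_0$ among $C$-sentences.
Next we find witnesses.
\begin{enumerate}[(i),start=4]
\item If $U$ forces a $q$-free sentence $\exists xA(x)$, then $U'\Vdash A(c)$ for some $c\in C$ and some $U'\in\Ty$ that agrees with $U$ on $p$.
\end{enumerate}
For a local sentence, use (i).
For a nonlocal sentence containing $p$, use the definition.
For a nonlocal sentence without pebbles, the definition gives $W\Vdash A(c)$ for some $W\in\Ty$.
Applying the star if necessary, we have $c\ne p$.
Now use (ii) and (iii).

Forcing is preserved by $\E_1$ among $q$-free $C$-sentences.
Indeed, consider a step from $\Gamma,\exists xA(x)$ to $X$, all $q$-free, and let $U$ force its hypotheses.
Take $U'$ and $c$ as in (iv).
Then $U'$ forces $\Gamma$ by (iii), and $\Gamma,A(c)\vdash_0X$.
So $U'\Vdash X$, and $U\Vdash X$ by (iii).

Finally, forcing is preserved by $\E_2$ among $P$-sentences.
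Consider a step of the same form, now between $P$-sentences and with upper sequent in $\E_1$.
All members of \Ty\ force the same $P$-sentences.
By (iv) and the star, some $U'$ forces $A(c)$ with $c\ne q$.
By the previous paragraph, $U'\Vdash X$.

Since \Hy\ is forced and $Q$ is not, \Hy\ does not entail $Q$ in $\E_2$.
\end{proof}

\subsection{All four rules}

We use classical truth values but, as in the semantics of \cite[\S7]{GB}, leave some quantified sentences underdetermined.

\begin{definition}
Let $D$ be a set of additional constants, called \emph{names}.
Below, $t$ ranges over names and ordinary constants.
A \emph{valuation} is a set $v$ of sentences with at most two names each, satisfying these conditions for all such sentences.
\begin{enumerate}[(V1)]
\item Membership in $v$ obeys the truth tables of $\top,\bot,\land,\lor,\to$.
\item If $\forall xA(x)\in v$ then $A(t)\in v$, and if $A(t)\in v$ then $\exists xA(x)\in v$.
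A trivial quantification is in $v$ if and only if its component is.
\item Let $A(x)$ contain at most one name.
If $\exists xA(x)\in v$, then some $A(t)$ is in $v$.
If every $A(t)$ is in $v$, then $\forall xA(x)\in v$.
\end{enumerate}
For sentences without names, \Hy\ entails $Q$ in the logic $\Lo_2$ if there is a finite $\Hy_0\subseteq\Hy$ such that every valuation, over any $D$, that includes $\Hy_0$ contains $Q$. \qef
\end{definition}

\begin{theorem}\label{t:ext}
$\Lo_2$ is a decidable sound extension of $\F_2$.
\end{theorem}

\begin{proof}
$\Lo_2$ is clearly a logic.
It is sound because every structure, with its elements as names, gives a valuation.

To see that it extends $\F_2$, we show by induction on $d\le2$: if $\Gamma\subseteq v$ entails $X$ in $\F_d$, and $\Gamma,X$ together contain at most $2-d$ names, then $X\in v$.
By Lemma~\ref{l:sub}, we may consider a single step.
QPL rules are covered by (V1) and (V2).
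For \toI\ and \orE, use (V1) and the induction hypothesis.
For \allI\ and \exE, use (V3) and the induction hypothesis; replacing the eigenconstant by $t$ adds at most one name.

It remains to decide $\Lo_2$.
For each $X\in\Cl(C)$, take a binary relation symbol $[X]$.
Write $X(s,t)$ for $X$ with $s,t$ substituted for $p,q$, and write $X'$ for $X(p,p)$.
Let $\Theta$ say that, for all $x,y$:
\begin{enumerate}[(a)]
\item $[X](x,y)$ holds for $X\in\Hy$ and fails for $X=Q$; and (V1), (V2) hold for local sentences and $t\in C$, when $X\in v$ is read as $[X](x,y)$;
\item $[X^*](x,y)\leftrightarrow[X](y,x)$ and $[X'](x,y)\leftrightarrow[X](x,x)$;
\item $[\exists zA(z)](x,y)\to\exists y\,[A(q)](x,y)$ and $\big(\forall y\,[A(q)](x,y)\big)\to[\forall zA(z)](x,y)$, for $q$-free local sentences $\exists zA(z)$ and $\forall zA(z)$ respectively.
\end{enumerate}
$\Theta$ is a two-variable sentence, and satisfiability of such sentences is decidable \cite{GKV}.
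We show that $\Theta$ is satisfiable if and only if some valuation includes \Hy\ and omits $Q$.

Given such a valuation $v$, take its names and constants as the universe.
Let $[X](s,t)$ mean $X(s,t)\in v$.
Then $\Theta$ holds.

Conversely, let $D$ be the universe of a model of $\Theta$.
First consider sentences with at most two names and with ordinary constants in $P$.
For $X\in\Cl(C)$ and $s,t\in D$, put $X(s,t)$ in $v$ if and only if $[X](s,t)$.
By (b), this is unambiguous.
Indeed, a sentence with two names has only two presentations, related by the star.
Every presentation of a sentence with one name $s$ gives the value $[X_0](s,s)$, where $X_0$ results from replacing $s$ by $p$.
If there are no names, then $X=X'=X^*$, and (b) makes $[X]$ constant.

Conditions (V1)--(V3) hold for the sentences $X(s,t)$ by (a) and (c).
To check (V2) for a nontrivial quantification, present it with a pair $s,t$ that includes all names of the instance in question.

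Evaluate the remaining sentences by induction.
Atoms are false, and connectives follow the truth tables.
A quantifier in front of $A(x)$ ranges over those $t\in P\cup D$ for which $A(t)$ has at most two names.
Finally, evaluate a sentence with other ordinary constants by replacing them with one fixed member of $P$.
Both operations preserve (V1)--(V3), so $v$ is the desired valuation.
\end{proof}

\section{Lower bounds}\label{s:lower}

As in \cite[\S9]{GB}, the lower bounds hold for whole intervals of logics.
In each reduction, a positive instance is derivable in the weakest logic of the interval, and a negative instance has a classical countermodel.

\subsection{Two witnesses}

Representing the configurations of an alternating machine by existential witnesses is a known technique \cite{CGK}.
What we add is that the whole computation tree can be traversed at depth two.

\begin{theorem}\label{t:two}
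There is a number $k_0$ such that, for every sound extension of $\E_2$, the entailment problem is 2EXPTime hard, and its restriction to instances with at most $k_0$ quantifiers is EXPTime hard.
\end{theorem}

\begin{proof}
EXPTime is alternating polynomial space, and 2EXPTime is alternating exponential space \cite{CKS}.
Fix a one-tape alternating machine $M$ for a complete problem of the class at hand.
On a given input, its tape has $m^j$ cells.
In the first case $j=1$ and $m$ is polynomial in the input length.
In the second case $m=2$ and $j$ is polynomial.

We make the usual assumptions.
A configuration $\sigma$ is a word of length $m^j$ in which the scanned cell also carries the state.
The two end cells hold a marker $\#$ and are never scanned.
The initial configuration $\sigma_0$ has, between the markers, the input followed by at least one blank $\square$.
Each state is accepting, existential, or universal, and $M$ rejects by looping.
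Each $\sigma$ has successors $\sigma^1,\sigma^2$.
The symbol of $\sigma^b$ at an inner cell is $f_b(\alpha,\beta,\gamma)$, where $\alpha\beta\gamma$ is the subword of $\sigma$ centered there.
The \emph{accepted} configurations are generated as follows: those in an accepting state, existential ones with an accepted successor, and universal ones with both successors accepted.

Take the digits $0,\dots,m-1$ as constants, and address the cells by $j$-tuples of digits.
Below, $u,v,w$ are $j$-tuples of variables and $b\in\{1,2\}$.
Let \Hy\ consist of the universal closures of these formulas.
\begin{enumerate}
\item For $0\le i<j$ and digits $c<m-1$, the $2j$-ary atom
\[ \Next(x_1,\dots,x_i,c,m{-}1,\dots,m{-}1;\ x_1,\dots,x_i,c{+}1,0,\dots,0). \]
\item $\Cell_\#(x,0,\dots,0)$ and $\Cell_\#(x,m{-}1,\dots,m{-}1)$.
\item $\Init(0)$, the atoms $\Cell_\alpha(0,\bar a)$ that describe the input cells and the first blank cell of $\sigma_0$, and
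\[ \Cell_\square(0,u)\land\Next(u;v)\land\Next(v;w)\to\Cell_\square(0,v). \]
\item $\exists yR_b(x,y)$ and, for all symbols $\alpha,\beta,\gamma$,
\begin{align*}
&R_b(x,y)\land\Next(u;v)\land\Next(v;w)\land{}\\
&\qquad\Cell_\alpha(x,u)\land\Cell_\beta(x,v)\land\Cell_\gamma(x,w)\to\Cell_{f_b(\alpha,\beta,\gamma)}(y,v).
\end{align*}
\item $R_b(x,y)\land\Acc(y)\to\Acc_b(x)$.
\item According as $\alpha$ carries an accepting, existential, or universal state,
\begin{align*}
&\Cell_\alpha(x,u)\to\Acc(x),\\
&\Cell_\alpha(x,u)\land\Acc_b(x)\to\Acc(x),\\
&\Cell_\alpha(x,u)\land\Acc_1(x)\land\Acc_2(x)\to\Acc(x).
\end{align*}
\end{enumerate}
The query $Q$ is $\exists x(\Init(x)\land\Acc(x))$.
The instance is computable in polynomial time.
For $j=1$, its number of quantifiers depends only on $M$; this is $k_0$.

Suppose that $\sigma_0$ is not accepted.
Take as the universe the pairs of a digit and a configuration reachable from $\sigma_0$.
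The constant $c$ denotes $(c,\sigma_0)$.
Read an element as its digit inside an address and as its configuration elsewhere.
Let $\Next$ and $\Cell_\alpha$ have their intended meanings, let $R_b$ lead to the $b$th successor, and let $\Init$ hold of $\sigma_0$ only.
Let $\Acc$ and $\Acc_b$ say that $\sigma$, respectively $\sigma^b$, is accepted.
Then \Hy\ holds and $Q$ fails.

Suppose that $\sigma_0$ is accepted.
We use \S\ref{s:inh} with $d=2$.
Let $D_\sigma$ be the set of atoms $\Cell_\alpha(p,\bar a)$ that describe $\sigma$.
We claim that $D_\sigma$ yields $\Acc(p)$ for every reachable accepted $\sigma$.
Use induction on the generation of accepted configurations.
By item~6, it suffices to show that $D_\sigma$ yields $\Acc_b(p)$ whenever the claim holds for $\sigma^b$.

Put $U=D_\sigma\cup\{\exists yR_b(p,y)\}$ and $V=\{R_b(p,q)\}$.
By items 1, 2, and~4, the set $U\cup V$ yields every member of $(D_{\sigma^b})^*$.
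By the claim for $\sigma^b$, starred, it yields $\Acc(q)$.
By item~5, it yields $\Acc_b(p)$.
By the borrowing lemma, $U$ yields $\Acc_b(p)$.
So does $D_\sigma$, since $\Hy\vdash_0\exists yR_b(p,y)$.
The claim is proved.

By items 1--3 and Lemma~\ref{l:peb}(b) with $\theta(p)=0$, the set $D_{\sigma_0}\cup\{\Init(p)\}$ is inhabited.
It stays inhabited when $\Acc(p)$ is added.
Hence $\{Q\}$ is inhabited, and \Hy\ entails $Q$ in $\E_2$.
\end{proof}

\subsection{Three witnesses}

We use essentially the description of two-register machines from \cite[Appendix~C]{GB}.
The derivation is different: it stores the register contents in existential formulas instead of in open subproofs.

\begin{theorem}\label{t:three}
For every sound extension of $\E_3$, it is undecidable whether a given sentence with four quantifiers entails $\bot$.
\end{theorem}

\begin{proof}
A configuration $(i,a,b)$ of a two-register machine consists of a state and two natural numbers.
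The machine starts at $(0,0,0)$ and halts in state~1.
Every other state has an instruction for one of the registers.
It either increments the register and goes to state $j$, or it tests the register, going to state $j$ on zero and otherwise decrementing it and going to state $l$.
Halting is undecidable \cite{Minsky}.

Let $\delta$ be the conjunction of $K_1(x,y)\to\bot$ and the following formulas.
An increment of register~1 in state $i$ contributes
\[ K_i(x,y)\land\Succ(x,z)\to K_j(z,y). \]
A test of register~1 in state $i$ contributes
\[ K_i(x,y)\land Z(x)\to K_j(x,y)\quad\text{and}\quad K_i(x,y)\land\Succ(z,x)\to K_l(z,y). \]
For register~2, interchange the two arguments of every $K$.
The only hypothesis is
\[ Z(0)\land K_0(0,0)\land\forall x\big(\exists z\,\Succ(x,z)\land\forall y\forall z\,\delta\big). \]

If the machine does not halt, the hypothesis holds in the natural numbers, with $K_i(a,b)$ meaning that $(i,a,b)$ is reachable.
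So it does not entail $\bot$ in any sound logic.

For the converse, use \S\ref{s:inh} with three pebbles $p,q,r$.
With distinct new variables $z_a$, define
\[ \nu_0(x)=Z(x),\qquad \nu_{a+1}(x)=\exists z_a\big(\Succ(z_a,x)\land\nu_a(z_a)\big). \]
We show, by induction along the run, that
\[ \Phi_{i,a,b}=\{K_i(p,q),\ \nu_a(p),\ \nu_b(q)\} \]
is inhabited for every reachable $(i,a,b)$.
Letters refer to Lemma~\ref{l:peb}.
For the initial configuration, use (b) with $\theta(p)=\theta(q)=0$.
For the induction step, we may assume by symmetry that the instruction concerns register~1.

\ph{Increment.}
Add $\exists z\,\Succ(p,z)$ to $\Phi_{i,a,b}$ by (b), and then add $\Succ(p,r)$ by (c).
With the hypothesis, the result entails $K_j(r,q)$, $\nu_{a+1}(r)$, and $\nu_b(q)$ in QPL.
By (b) with $\theta(p)=r$ and $\theta(q)=q$, the set $\Phi_{j,a+1,b}$ is inhabited.

\ph{Test, zero.}
Here $\nu_a(p)$ is $Z(p)$, so QPL gives $K_j(p,q)$. Use (b).

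\ph{Test, nonzero.}
Here $\nu_a(p)$ is existential, and (c) adds $\Succ(r,p)\land\nu_{a-1}(r)$.
QPL gives $K_l(r,q)$.
By (b) with $\theta(p)=r$ and $\theta(q)=q$, the set $\Phi_{l,a-1,b}$ is inhabited.

\smallskip
If the machine halts, then some $\Phi_{1,a,b}$ is inhabited, and hence so is $\{\bot\}$.
By (a), the hypothesis entails $\bot$ in $\E_3$.
\end{proof}

\begin{corollary}
Let $d\ge0$.
\begin{enumerate}
\item $\F_d$ has a sound extension decidable in exponential time if and only if $d\le1$.
\item $\F_d$ has a sound extension that is decidable in polynomial time for each fixed number of quantifiers if and only if $d\le1$.
\item $\F_d$ has a decidable sound extension if and only if $d\le2$.
\end{enumerate}
The same holds for $\E_d$.
\end{corollary}

\begin{proof}
Claims (1) and (2) follow from Theorems~\ref{t:one} and~\ref{t:two} and the time hierarchy theorem.
Claim (3) follows from Theorems~\ref{t:ext} and~\ref{t:three}.
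\end{proof}

\ph{Discussion.}
The logic $\F_2$ lies between the decidable logics $\E_2$ and $\Lo_2$, but that does not make it decidable, and we leave this question open.
Theorem~\ref{t:ext} does show that no reduction of the kind used in this section, with classical countermodels for the negative instances, can prove it undecidable.

\end{document}
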